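# Minimax rates for the partially linear time-varying coefficients spatial autoregressive panel data model when the error density has edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the partially linear time-varying coefficients spatial autoregressive panel with fixed effects, Tian, Wei and Wu (2024) obtain errors of order $(NT)^{-1/2}$ for the constant slopes and, at the best bandwidth, $(NT)^{-2/5}$ for the coefficient curves. They report similar performance under normal, exponential and uniform errors. We show that the best attainable accuracy differs among these three laws.

We assume i.i.d. errors, bounded fixed effects, a contiguity graph of bounded degree, coefficients with Lipschitz derivatives, a slope vector bounded away from zero, and i.i.d. covariates with a known smooth, strongly log-concave density. For normal errors the two orders above cannot be improved. When the error density jumps at the ends of its support, the minimax rates are $n_*^{-1/2}$ for the constant slopes and $n_*^{-2/5}$, in $L^1$, for the spatial lag and slope curves. With one such edge and $N\le T^3$, we have $n_*=\min\{NT^2,(NT)^{5/3}\}$. With two edges, $N\log N\le T^3$ and $N\ge T^{c}$ for some $c>1/2$, we have $n_*=NT^2\log N$. In particular, the fixed effects can slow the optimal rate by a power of the sample size. The estimators do not use the error density beyond its number of edges and the constant that defines its class.

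## 1. Introduction

Spatial autoregressive (SAR) panel models let the outcome of a region depend on the outcomes of its neighbours, and several recent papers allow the coefficients to drift over time. Liang *et al.* (2022) let the slopes vary, and Chang *et al.* (2024) also let the spatial lag coefficient vary. Tian, Wei and Wu (2024), henceforth TWW, study the partially linear version

$$
y_{it}=\rho(\tau_t)\sum_{j\ne i}w_{ij}y_{jt}+\mu(\tau_t)+x_{v,it}^\top\beta_v(\tau_t)+x_{c,it}^\top\beta_c+\alpha_i+\varepsilon_{it},\qquad i\le N,\ t\le T. \tag{1}
$$

Here $\tau_t=t/T$, $W=(w_{ij})$ is known, $x_{v,it}\in\mathbb R^q$, $x_{c,it}\in\mathbb R^{p-q}$, and the fixed effects satisfy $\sum_i\alpha_i=0$. We write the time-varying intercept $\mu$ separately and treat it as a nuisance parameter.

TWW combine two-stage least squares with the local linear dummy variable method of Li *et al.* (2011). Their limit theorems have the normalizations $\sqrt{NT}$ and $\sqrt{NTh}$, where $h$ is the bandwidth. They simulate normal, shifted exponential and uniform errors and find no appreciable difference.

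Two of these three densities have an *edge*, meaning an endpoint of the support at which the density jumps to zero. With finitely many parameters and $n$ observations, an edge permits the rate $1/n$ (Smith 1994; Hirano and Porter 2003; Chernozhukov and Hong 2004). Model (1), however, has $N$ fixed effects, unknown functions and an endogenous regressor. We ask how much of the gain survives.

Under the assumptions of Section 3, the answer is to replace $NT$ in both rates of TWW by an effective sample size $n_*$.

| Errors | $n_*$ | Range | Proved here |
|---|---|---|---|
| Normal | $NT$ | $N\le T^4$ | lower bounds |
| One edge, e.g. exponential | $\min\{NT^2,(NT)^{5/3}\}$ | $N\le T^3$ | matching bounds |
| Two edges, e.g. uniform | $NT^2\log N$ | $N\ge T^c$, $c>1/2$, $N\log N\le T^3$ | matching bounds |

The reason is that each $\alpha_i$ can be located only to within $1/T$. This blurs the edge, so that an observation carries Fisher information of order $T$. The unknown trend blurs the edge at the scale $(NT)^{-2/3}$, and the two scales cross at $N=\sqrt T$. With two edges, a few units have errors that nearly fill the support. Their effects are located unusually well, and they supply the logarithm.

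The closest earlier results concern a single boundary curve. With two derivatives it can be estimated at the rate $n^{-2/3}$ (Hall and Van Keilegom 2009; Jirak *et al.* 2014). For smoothness $s$, its linear functionals have the rate $n^{-(s+1/2)/(s+1)}$ (Korostelev and Tsybakov 1993; Reiß and Selk 2017). Our exponents for $N\le\sqrt T$ agree with these. Yi and Neykov (2021) treat uniform noise with a growing number of regressors, but bound the error of the whole coefficient vector. In regular panels with $N\asymp T$, fixed effects create a bias but leave the rate unchanged (Fernández-Val and Weidner 2016). We know of no earlier work that gives the rates based on $NT^2$ and $NT^2\log N$, or the transition at $N=\sqrt T$, even without a spatial lag.

Several ingredients are borrowed. Linear programming for frontiers appears in Smith (1994) and Girard *et al.* (2005). Integration by parts against the design density goes back to Stein (1981) and Stoker (1986). Woodroofe (1972) found the $\sqrt{n\log n}$ rate for a location parameter when the density vanishes linearly at an endpoint.

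Section 2 constructs the estimators and Section 3 states the results. Section 4 gives a consequence for testing, Section 5 returns to the design of TWW, and Section 6 concludes. The proofs are in the Appendix.

## 2. The edge-based two-stage estimation

Put $n=NT$, $x_{it}=(x_{v,it}^\top,x_{c,it}^\top)^\top$, $\beta=(\beta_v^\top,\beta_c^\top)^\top$, $\theta=(\rho,\beta^\top)^\top$ and $z_{it}=(\sum_jw_{ij}y_{jt},x_{it}^\top)^\top$. A subscript $t$ on a function denotes its value at $\tau_t$, so that

$$y_{it}=z_{it}^\top\theta_t+\mu_t+\alpha_i+\varepsilon_{it}.$$

We place the lower edge of the errors at zero, which only shifts $\mu$. The density of $x_{it}$ is written $e^{-U}$. The Euclidean norm is $|\cdot|$, and $\|g\|_1=\int_0^1|g|$.

Fix $L\ge4$. Let $\mathcal H$ be the set of functions on $[0,1]$ with $|g|\le L$, $|g'|\le L$ and $g'$ $L$-Lipschitz. Let $\mathcal C$ be the set of $\theta$ with components in $\mathcal H$, with $|\rho|\le1-1/L$, and with the last $p-q$ components constant.

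Split the periods into three *folds* $\mathcal T_k=\{t:t\equiv k \bmod 3\}$. Split $(0,1]$ into $K=\lfloor n_*^{1/5}/12\rfloor$ equal *blocks* $B$, of length $h=1/K$ and with centres $\tau_B$.

### 2.1 Pilot estimation from the edges

With one edge, let $(\tilde\theta,\tilde\mu,\tilde\alpha)$ solve the following program over $\mathcal C\times\mathcal H\times[-L,L]^N$:

$$
\max\sum_i\sum_{t\in\mathcal T_1}(\tilde\mu_t+\tilde\alpha_i)\quad\text{subject to}\quad y_{it}\ge z_{it}^\top\tilde\theta_t+\tilde\mu_t+\tilde\alpha_i\quad(i\le N,\ t\in\mathcal T_1). \tag{2}
$$

With two edges, write $\tilde u_{it}=y_{it}-z_{it}^\top\tilde\theta_t-\tilde\mu_t$. Choose $(\tilde\theta,\tilde\mu)\in\mathcal C\times\mathcal H$ to minimize $\tilde\ell$, and then define $\tilde\alpha$, where

$$
\tilde\ell=\max_i\max_{s,t\in\mathcal T_1}(\tilde u_{is}-\tilde u_{it}),\qquad \tilde\alpha_i=\max_{s\in\mathcal T_1}\tilde u_{is}-\tilde\ell. \tag{3}
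$$

Both programs are convex.

### 2.2 Instrumental correction of the coefficients

Let $G(\rho)=W(I-\rho W)^{-1}$ and $\kappa_i(\rho)=\{G(\rho)W\}_{ii}$. Given a pilot, define residuals $r_{it}=y_{it}-z_{it}^\top\tilde\theta_t-\tilde\mu_t-\tilde\alpha_i$ and instruments $H_{it}=(H_{it}^\rho,H_{it}^{\beta\top})^\top$, where

$$
H_{it}^\rho=\frac{\tilde\beta_t^\top\sum_jw_{ji}\nabla U(x_{jt})}{|\tilde\beta_t|^2\kappa_i(\tilde\rho_t)},\qquad H_{it}^\beta=\nabla U(x_{it})-G_{ii}(\tilde\rho_t)\tilde\beta_tH_{it}^\rho .
$$

For standard normal covariates, $\nabla U(x)=x$. For a nondecreasing function $\psi$, put

$$
\omega_t=\sum_i\psi'(r_{it}),\qquad Y_t=\omega_t\tilde\theta_t+\sum_iH_{it}\psi(r_{it}).
$$

Lemma 3 shows that $Y_t$ is a nearly unbiased observation of $\omega_t\theta_t$. Let $\phi(\tau)=(1,(\tau-\tau_B)/h)^\top$ on $B$, and let $Y_{c,t}$ hold the last $p-q$ entries of $Y_t$. With all sums restricted to one fold, define

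$$
\Gamma_B=\sum_{\tau_t\in B}\omega_t\phi_t\phi_t^\top,\qquad
\hat\theta(\tau)=\sum_{\tau_t\in B}Y_t\phi_t^\top\Gamma_B^{-1}\phi(\tau)\quad(\tau\in B),\qquad
\hat\beta_c=\frac{\sum_tY_{c,t}}{\sum_t\omega_t}. \tag{4}
$$

Undefined expressions are set to zero.

**One edge.** Put $\delta=\max\{T^{-1},n^{-2/3}\}$, so that $n_*=n/\delta$. Use

$$\psi(r)=\min\{\max(r,-v),v\}-v .$$

For $\hat\theta$ on block $B$, take the smallest $v\in\{\delta,2\delta,4\delta,\dots\}$ with $v\le1/(2L)$ and $\lambda_{\min}(\Gamma_B)\ge c_0nhv$. If there is none, keep the pilot on $B$. For $\hat\beta_c$, take $v=C_0'\delta$.

**Step 1.** Compute the pilot (2).

**Step 2.** Compute $\hat\theta$ from $\mathcal T_2$. Let $\check\theta$ be an $L^1$-nearest point to it in $\{\theta\in\mathcal C:\|\theta-\tilde\theta\|_1\le C_0\delta\}$.

**Step 3.** Compute (4) from $\mathcal T_3$ with the pilot $(\check\theta,\tilde\mu,\tilde\alpha)$.

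The constants $c_0,C_0,C_0'$ depend only on $L,p,U$ and are fixed in Lemmas 2 and 4.

**Two edges.** Compute the pilot (3). Then compute (4) from $\mathcal T_2$ with

$$\psi(r)=-v^2/\max(r,v),\qquad v=h^2\log^5n .$$

## 3. Asymptotic properties

We use the following conditions, with $p\ge1$ fixed.

**Assumption 1.** $W$ is the row-standardized adjacency matrix of an undirected graph without loops, whose degrees lie between $1$ and $L$.

**Assumption 2.** The $x_{it}$ are i.i.d. with mean zero and are independent of the errors. Their density $e^{-U}$ is fixed and known, with $U\in C^2(\mathbb R^p)$ and $L^{-1}I\preceq\nabla^2U\preceq LI$.

**Assumption 3.** The errors are i.i.d. Either they are standard normal, or their density $f$ has support $[0,\ell]$, is positive and continuously differentiable there, and satisfies

$$f\le L,\qquad f(0)\ge1/L,\qquad |(\log f)'|\le L,\qquad Ee^{\varepsilon/L}\le L .$$

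In the latter case either $\ell=\infty$ (*one edge*) or $\ell\le L$ (*two edges*).

**Assumption 4.** The parameter lies in the set $\Theta$ defined by $\theta\in\mathcal C$, $\inf_\tau|\beta(\tau)|\ge1/L$, $\mu\in\mathcal H$, $\max_i|\alpha_i|\le L$ and $\sum_i\alpha_i=0$.

**Assumption 5.** $T\to\infty$, $N\ge2$ and $n_*\le T^5$, with $n_*$ as in the table of Section 1. With two edges, also $N\ge T^{1/2+1/L}$.

The condition $n_*\le T^5$ ensures that a block of the optimal length contains several periods. It corresponds to the condition $Th\to\infty$ of TWW.

**Theorem 3.1.** *Let Assumptions 1–5 hold and $q<p$.*

*(i) There is $c>0$ such that, for every admissible $W$ and error density and all large $T$,*
$$\inf_{\bar\beta_c}\sup_\Theta P\big(|\bar\beta_c-\beta_c|\ge c\,n_*^{-1/2}\big)\ge\tfrac14 .$$
*The infimum is over all estimators, including those that know the error density.*

*(ii) With one or two edges, the estimator of Section 2 satisfies $|\hat\beta_c-\beta_c|=O_P(n_*^{-1/2})$, uniformly over $\Theta$, $W$ and $f$.*

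**Theorem 3.2.** *Let Assumptions 1–5 hold, and let $\gamma$ be $\rho$ or any component of $\beta_v$.*

*(i) In the same sense as in Theorem 3.1(i),*
$$\inf_{\bar\gamma}\sup_\Theta P\big(\|\bar\gamma-\gamma\|_1\ge c\,n_*^{-2/5}\big)\ge\tfrac14 .$$

*(ii) With one or two edges, $\|\hat\theta-\theta\|_1=O_P(n_*^{-2/5})$, uniformly over $\Theta$, $W$ and $f$.*

The next result isolates the cost of the fixed effects.

**Theorem 3.3.** *Let Assumptions 1–5 hold with one or two edges, and let $\alpha$ be known. The solution of (2) with $\tilde\alpha=\alpha$ satisfies $\|\tilde\theta-\theta\|_1=O_P\{(NT)^{-2/3}+T^{-2}\}$, with the same uniformity.*

If $N=T^a$ with $1/2<a<3$, this bound is smaller than the lower bound of Theorem 3.2 by a power of $T$.

**Remark 1.** With one or two edges, $n_*^{-2/5}\le(NT)^{-1/2}$. Whole coefficient curves are therefore estimated at least at the rate that TWW obtain for constants.

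**Remark 2.** The fixed effects cannot be re-estimated inside each smoothing window without loss. With one edge, apply Lemma 7 to a panel of $Th$ periods. An estimator that sees only those periods has error at least of order $(\sqrt N\,Th)^{-1}$, even for a constant coefficient. For $N\ge\sqrt T$ and $h\asymp n_*^{-1/5}$, this is $n_*^{-3/10}$.

## 4. Test for time-varying regression coefficients

TWW also test whether the last $p-q$ slopes are constant. Compute $\hat\theta$ with all slopes allowed to vary, let $\hat\beta_c(\cdot)$ denote its last $p-q$ components, and put

$$Q=n_*^{2/5}\min_{b\in\mathbb R^{p-q}}\|\hat\beta_c(\cdot)-b\|_1 .$$

Under Assumptions 1–5 for this larger model, with one or two edges, Theorem 3.2(ii) and the triangle inequality give

$$Q=n_*^{2/5}\min_b\|\beta_c(\cdot)-b\|_1+O_P(1).$$

A sufficiently large fixed critical value therefore keeps the asymptotic size below any given level. The power tends to one at $L^1$ distances of larger order than $n_*^{-2/5}$. When $N=o(T^3)$, these include distances of order $(NT)^{-1/2}$. We do not claim that this separation is optimal.

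## 5. An example

TWW simulate standard normal covariates, Rook or Queen contiguity, $\rho(\tau)=\pm0.6\sin^2(2\pi\tau)$ and smooth slopes. With bounded, centred fixed effects, this design satisfies Assumptions 1–4 for each of their error laws. For $N=T$, our theorems give the following orders for a class $\Theta$ containing it.

| Error law | $\beta_c$ | $\rho(\cdot)$, $\beta_v(\cdot)$ |
|---|---|---|
| $N(0,1)$ | at least $T^{-1}$ | at least $T^{-4/5}$ |
| $\frac12\chi^2(2)-1$ | $T^{-3/2}$ | $T^{-6/5}$ |
| $U(-\sqrt3,\sqrt3)$ | $(T^3\log T)^{-1/2}$ | $(T^3\log T)^{-2/5}$ |

In the last two rows, knowing the fixed effects would reduce the error of the curves to $O_P(T^{-4/3})$.

## 6. Conclusion

Under Assumptions 1–5, the orders obtained by TWW cannot be improved for normal errors. For the other two laws in their study, the orders improve by powers of the sample size, and we have found the minimax rates, including the logarithm.

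Our conditions are narrower than theirs in two main respects: the data are serially independent, and the covariate density is known. We obtain rates rather than limit laws, and integrated rather than pointwise error. The exact rate with two edges remains open for $N\le T^{1/2+o(1)}$.

## Appendix. Proof of the main results

Constants $c,C$ depend only on $L,p,U$, and $T$ is large unless stated otherwise. A pair $(i,t)$ is called a *cell*. For a pilot, write $d=\tilde\theta-\theta$, $m=\tilde\mu-\mu$ and $a=\tilde\alpha-\alpha$.

**The weight matrix.** Each $W^k$ has row sums $1$ and, by reversibility, column sums at most $L$. Hence $|G_{ij}(\rho)|\le\bar G_{ij}$, where $\bar G=\sum_{k\ge0}(1-1/L)^kW^{k+1}$ has row sums $L$ and column sums at most $L^2$. The matrix $W$ is diagonally similar to a symmetric matrix with spectrum in $[-1,1]$, so

$$\kappa_i(\rho)\ge\tfrac12(W^2)_{ii}\ge1/(2L).$$

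Since $\kappa_i=\sum_jG_{ij}w_{ji}$, every $i$ has a neighbour $j$ with $G_{ij}\ge c$. Both $\kappa_i$ and $G_{ii}$ are $C$-Lipschitz in $\rho$. With $G_t=G(\rho_t)$ and $X_t=(x_{1t},\dots,x_{Nt})^\top$,

$$z_{it}=z_{it}^x+\big(\{G_t(\mu_t\mathbf 1+\alpha+\varepsilon_t)\}_i,\,0^\top\big)^\top,\qquad z_{it}^x=\big((G_tX_t\beta_t)_i,\,x_{it}^\top\big)^\top .$$

**Smooth functions.** Let $|g|\le C$ and let $g'$ be $C$-Lipschitz. On an interval of length $s$, the function $g$ is within $Cs^2$ of an affine function. Its supremum there is thus at most $C$ times its mean absolute value, plus $Cs^2$. If $s\ge12/T$, the mean may be taken over the points of one fold. Consequently, $\|g\|_1$ and the average of $|g|$ over a fold bound each other up to a constant factor and an added $CT^{-2}$. Also,

$$
\frac1K\sum_B\sup_B|g|\le C(\|g\|_1+h^2),\qquad \|g\|_\infty\le C\|g\|_1^{2/3},\qquad \|g'\|_\infty\le C\|g\|_\infty^{1/2}. \tag{A.1}
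$$

Since $Th\ge12$, each third of a block contains at least $cTh$ periods of each fold. With one edge,

$$
T^{-2}\le h^2\le C\delta,\qquad \delta\le h,\qquad nh\delta\ge1,\qquad \delta/(nh)\le h^4 . \tag{A.2}
$$

Lemmas 1–5 concern errors with edges, under Assumptions 1–5. Put $b_0=1/(2L)$.

**Lemma 1.** *There is $C_1\ge1$, and for every $M$ there is $c_M>0$, such that the following hold for deterministic vectors $\nu_{it}$ with $|\nu_{it}|\le M$.*

*(a) For a deterministic set $I$ of cells, with probability at least $1-e^{-c_M|I|}$, at least $c_M|I|$ of them satisfy $|z_{it}^x-\nu_{it}|<1$.*

*(b) Let $b_{it}\in[0,b_0]$ be deterministic with sum $R$. With probability at least $1-3e^{-c_MR}$, at least $c_MR$ cells satisfy $\varepsilon_{it}<b_{it}$ and $|z_{it}-\nu_{it}|\le C_1$.*

**Proof.** (a) The count is at least $\Phi=\sum_I(1-|z_{it}^x-\nu_{it}|)_+$. Fix a cell and a neighbour $j$ with $G_{t,ij}\ge c$. With probability at least $1/2$, the units other than $i,j$ contribute at most $C$ to $z_{it}^x$. The density of $(x_{it},x_{jt})$ is bounded below on compact sets, and $|\beta_t|\ge1/L$. Hence $E\Phi\ge c_M'|I|$.

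The function $\Phi$ is $C|I|^{1/2}$-Lipschitz in the covariates. Under Assumption 2, an $A$-Lipschitz function falls below its mean by $s$ with probability at most $\exp\{-s^2/(2LA^2)\}$ (Ledoux 2001). Take $s=E\Phi/2$.

(b) Let $I=\{(i,t):\varepsilon_{it}<b_{it}\}$. As $f\ge c$ on $[0,b_0]$, Chernoff's bound gives $|I|\ge cR$ with probability at least $1-e^{-cR}$. Given $I$, the errors are independent, and $E(e^{\varepsilon_{jt}/L}\mid I)\le2L$ because $P(\varepsilon\ge b_0)\ge1/2$. Moreover,

$$\sum_I|(G_t\varepsilon_t)_i|\le\sum_{j,t}k_{jt}\varepsilon_{jt},\qquad k_{jt}=\sum_{i:(i,t)\in I}\bar G_{ij}\le L^2,\qquad \sum_{j,t} k_{jt}=L|I| .$$

By Jensen's inequality, $E\{\exp(L^{-3}\sum k_{jt}\varepsilon_{jt})\mid I\}\le(2L)^{|I|/L}$. So the sum is at most $C|I|$ with conditional probability at least $1-e^{-|I|}$. On that event, half the cells of $I$ have $|z_{it}-z_{it}^x|\le C_1-1$, with $C_1$ free of $M$. Apply (a) to these cells, conditionally on the errors. ∎

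With two edges the errors are bounded, and we take $C_1$ so large that $|z_{it}-z_{it}^x|\le C_1-1$ always.

**Lemma 2.** *With one edge, there is $C_0$ such that the pilot (2) satisfies, with probability at least $1-Ce^{-cn\delta}$,*
$$\|d\|_1+\frac1N\sum_i\|m+a_i\|_1\le C_0\delta .$$

**Proof.** Feasibility means $\varepsilon_{it}\ge z_{it}^\top d_t+m_t+a_i$ on $\mathcal T_1$. The possible pairs $(d,m)$ have a $\delta$-net in the supremum norm with log-cardinality at most $C\delta^{-1/2}\le Cn\delta$ (van der Vaart and Wellner 1996, Theorem 2.7.1).

Put $M=C_1+1$. For a net point $(d^0,m^0)$, let $\nu_t=Md_t^0/|d_t^0|$, with $\nu_t=0$ if $d_t^0=0$, and let $\chi_t=|d_t^0|+m_t^0-2M\delta$. If $(d,m)$ is within $\delta$ of this point, then

$$|z_{it}-\nu_t|\le C_1\quad\Longrightarrow\quad z_{it}^\top d_t+m_t\ge\chi_t . \tag{A.3}$$

Define the continuous nondecreasing function $\Lambda(x)=\sum_{t\in\mathcal T_1}\min\{(x+\chi_t)_+,b_0\}$, and put $R=\lceil C_2n\delta\rceil$. Consider nonnegative integers $k_1,\dots,k_N$ in the range of $\Lambda$ with sum $R$. Let $x_i$ be the least solution of $\Lambda(x)=k_i$, with $x_i=-\infty$ if $k_i=0$. The numbers $b_{it}=\min\{(x_i+\chi_t)_+,b_0\}$, $t\in\mathcal T_1$, then sum to $R$.

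Since $N\le n\delta$, the logarithm of the number of such vectors $k$ is at most

$$N\log\{e(1+R/N)\}\le R\,C_2^{-1}\log\{e(1+C_2)\}.$$

For large $C_2$, the conclusion of Lemma 1(b) therefore holds for all net points and all $k$ at once, with probability at least $1-3e^{-c_MR/2}$.

Work on this event, and use a net point within $\delta$ of the pilot. If $\sum_i\Lambda(a_i)\ge R+N$, we can choose $k$ with $k_i\le\Lambda(a_i)$, and then $x_i\le a_i$. Lemma 1(b) and (A.3) give a cell with

$$0\le\varepsilon_{it}<b_{it}\le a_i+\chi_t\le z_{it}^\top d_t+m_t+a_i ,$$

which contradicts feasibility. Hence $\sum_i\Lambda(a_i)\le Cn\delta$. Since $a_i+\chi_t\le C$, averaging over the cells of $\mathcal T_1$ gives

$$\operatorname{avg}\,(a_i+m_t+|d_t|)_+\le C\delta .$$

The true parameter is feasible, so optimality gives $\operatorname{avg}(a_i+m_t)\ge0$. It follows that $\operatorname{avg}|d_t|\le C\delta$ and $\operatorname{avg}|a_i+m_t|\le2\operatorname{avg}(a_i+m_t)_+\le C\delta$. Passing from fold averages to integrals completes the proof. ∎

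**Lemma 3.** *Fix a period and a deterministic pilot with $|d_t|\le c$. Let $\psi$ be either function of Section 2.2. Then*
$$Y_t=\omega_t\theta_t+\xi_t+R_t,\qquad |R_t|\le C|d_t|^2\omega_t,\qquad E\xi_t=0,$$
*and for each coordinate $k$,*
$$E\xi_{t,k}^2\le C\Big\{\sum_iE\psi(r_{it})^2+(d_{t,k}^2+|d_t|^4)E\omega_t+N|d_t|^2v^2\Big\}. \tag{A.4}$$
*Each $r_{it}$, and each pair $(r_{it},r_{jt})$ with $i\ne j$, has a density bounded by $C$. Finally,*
$$P(r_{it}<v)\le C(v+|d_t|+|m_t+a_i|). \tag{A.5}$$

**Proof.** Drop the index $t$ and write $d=(d_\rho,d_\beta^\top)^\top$. We have $r_i=\varepsilon_i-z_i^\top d-m-a_i$. Thus the vector $r$ equals $(I-d_\rho G)\varepsilon$ plus terms free of $\varepsilon$. The principal minors of orders one and two of this matrix are at least $1/2$, which gives the density bounds. For (A.5), condition on everything except $\varepsilon_i$, and use that the part of $z_i$ free of $\varepsilon_i$ has a bounded first moment.

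Now condition on the errors and stack the covariates in $x\in\mathbb R^{Np}$. Put $\mathcal U(x)=\sum_jU(x_j)$. The Jacobian $J=\partial r/\partial x$ is deterministic, with

$$\nabla_{x_j}r_i=-d_\beta1\{i=j\}-d_\rho G_{ij}\beta,\qquad \|J\|_{\rm op}\le C|d| .$$

The $k$th coordinate of $H_i$ is $(A^\top\nabla\mathcal U)_i$ for a deterministic $Np\times N$ matrix $A$ with $\|A\|_{\rm op}\le C$. Put $M=JA$. For the coordinate $\rho$, since $w_{ii}=0$,

$$M_{ii}^\rho=-d_\rho\frac{\kappa_i(\rho)\,\tilde\beta^\top\beta}{\kappa_i(\tilde\rho)\,|\tilde\beta|^2}=-d_\rho+O(|d|^2).$$

For the slope coordinates, the diagonal entries form the vector

$$-d_\beta-d_\rho G_{ii}(\rho)\beta-G_{ii}(\tilde\rho)\tilde\beta M_{ii}^\rho=-d_\beta+O(|d|^2).$$

So $M_{ii}=-d_k+O(|d|^2)$ for every coordinate $k$.

Let $V(x)=A\psi(r)$, with $\psi$ applied entrywise, and define $\xi_k=\nabla\mathcal U^\top V-\operatorname{div}V$. Since $\operatorname{div}V=\sum_iM_{ii}\psi'(r_i)$, the remainder is $R_k=\sum_i(d_k+M_{ii})\psi'(r_i)$, which has the stated bound. Integration by parts gives $E\xi_k=0$ and

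$$E\xi_k^2=E\,V^\top\nabla^2\mathcal U\,V+E\operatorname{tr}\{(\nabla V)^2\}.$$

These identities hold for smooth bounded fields with bounded derivatives, and extend to the bounded Lipschitz field $V$ by mollification.

The first term is at most $C\sum_iE\psi(r_i)^2$. The trace equals $\sum_{i,j}M_{ij}M_{ji}\psi'(r_i)\psi'(r_j)$. As $0\le\psi'\le1$, its diagonal gives the second term of (A.4). For $i\ne j$, averaging over the errors gives $E\psi'(r_i)\psi'(r_j)\le C(\int\psi')^2\le Cv^2$. Together with $\sum_{i,j}|M_{ij}M_{ji}|\le CN|d|^2$, this gives the third term. ∎

For a block $B$ and a fold, put $\Xi_B=\sum_{\tau_t\in B}\xi_t\phi_t^\top$, $\Omega_B=\sum_{\tau_t\in B}\omega_t$ and $d_B=\sup_B|d|$. The fit (4) reproduces affine functions, and $\lambda_{\min}(\Gamma_B)\le\Omega_B$. Therefore

$$\sup_B|\hat\theta-\theta|\le C\,\frac{|\Xi_B|+\Omega_B(h^2+d_B^2)}{\lambda_{\min}(\Gamma_B)} . \tag{A.6}$$

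For a unit vector $b$, the affine function $b^\top\phi$ has absolute value at least $c$ throughout one of the two outer thirds of $B$. Hence

$$\lambda_{\min}(\Gamma_B)\ge c\min\Big\{\sum_{\text{first third}}\omega_t,\ \sum_{\text{last third}}\omega_t\Big\}. \tag{A.7}$$

**Lemma 4.** *With one edge, take a deterministic pilot in $\mathcal C\times\mathcal H\times[-L,L]^N$ with $\|d\|_1+N^{-1}\sum_i\|m+a_i\|_1\le3C_0\delta$. Put $e=\|d\|_1+h^2$. For small $c_0$ and large $C_0'$, the estimators (4) satisfy, uniformly,*
$$E\|\hat\theta-\theta\|_1\le C(h^2+e^{5/3}\log n),\qquad |\hat\beta_c-\beta_c|=O_P(n_*^{-1/2}+e^{5/3}).$$

**Proof.** Let $\Delta_B=\delta+d_B+N^{-1}\sum_i\sup_B|m+a_i|$ and $\lambda_B=\Delta_B/\delta$. By (A.1) and (A.2),

$$\frac1K\sum_B\lambda_B\le C,\qquad \max_B\Delta_B\le C\delta^{2/3},\qquad \frac1K\sum_Bd_B^2\le Ce^{5/3}. \tag{A.8}$$

*Wide windows are accepted.* Suppose $2(C_1+2)\Delta_B\le v\le b_0$. At least half the units have $\sup_B|m+a_i|\le2\Delta_B$. A cell of such a unit in $B$ has $|r_{it}|<v$ whenever $\varepsilon_{it}<v/2$ and $|z_{it}|\le C_1$. Apply Lemma 1(b) to each outer third of $B$ and use (A.7). For small $c_0$,

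$$P\{\lambda_{\min}(\Gamma_B)<c_0nhv\}\le6\exp(-cnhv). \tag{A.9}$$

*Error at a given width.* Let $v=2^k\delta\le b_0$. Lemma 3, the bound $|\psi(r)|\le2v1\{r<v\}$ and independence across periods give

$$E|\Xi_B|^2\le Cnh\{v^2(v+\Delta_B)+\Delta_B^2v\},\qquad E\Omega_B^2\le C(nhv)^2 .$$

If this width is selected, (A.6) bounds the error on $B$ by $Z_k=C\{|\Xi_B|+\Omega_B(h^2+d_B^2)\}/(nhv)$. By (A.2),

$$(EZ_k^2)^{1/2}\le C\{h^2(2^{k/2}+\lambda_B^{1/2}+\lambda_B2^{-k/2})+d_B^2\}.$$

*Summing over widths.* Let $k^*$ be the least $k$ with $2^k\ge2(C_1+2)\lambda_B$. The bounds for $k\le k^*$ sum to at most $C(h^2\lambda_B+d_B^2\log n)$. An index $k>k^*$ is selected only if $k-1$ is rejected, which has probability at most $6\exp(-c2^k)$ by (A.9). By the Cauchy–Schwarz inequality, these indices contribute at most $C(h^2\lambda_B+d_B^2)$. No width is accepted with probability at most $6\exp(-cnh)\le Ch^2$, and the error is then bounded. Averaging over $B$ with (A.8) proves the first claim.

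*Constant slopes.* At least half the cells of the fold have $|d_t|+|m_t+a_i|\le C\delta$. For large $C_0'$, Lemma 1(b) gives $\sum_t\omega_t\ge cn\delta$ with probability tending to one.

For a coordinate $k$ of $\beta_c$, the pilot error $d_k$ is constant, so $|d_k|\le C\delta$. Also $\|d\|_\infty\le C\delta^{2/3}$. Thus (A.4) and (A.5) give $E(\sum_t\xi_{t,k})^2\le Cn\delta^3$. By (A.8), $E\sum_t|R_t|\le Cn\delta\,e^{5/3}$. Dividing by $cn\delta$ proves the second claim. ∎

**Lemma 5.** *With two edges, put $D=\|d\|_\infty+\sup m-\inf m$ for the pilot (3). With probability tending to one, $D\le Ch^2\log^3n$ and $0\le\ell-\tilde\ell\le Ch^2\log^3n$.*

**Proof.** Evaluating (3) at the true parameter shows that $\tilde\ell\le\ell$. Put $\eta=h^2\log^2n$. Assumption 5 gives

$$Th^2\le C(T/N^2)^{1/5}\le CT^{-2/(5L)}, \tag{A.10}$$

so $T\eta\le1$. If $s,t\in\mathcal T_1$, $\varepsilon_{it}<\eta$ and $\varepsilon_{is}>\ell-\eta$, then (3) implies

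$$(z_{it}^\top d_t+m_t)-(z_{is}^\top d_s+m_s)\le2\eta-(\ell-\tilde\ell). \tag{A.11}$$

*An expansion property.* Fix a finite symmetric set $\mathcal V\subset\mathbb R^{p+1}$ with $\max_{\nu\in\mathcal V}\nu^\top b\ge3C_1|b|$ for all $b$. Let $S$ be a set of $k$ blocks, $1\le k\le0.6K$, with labels $\nu_B\in\mathcal V$. Let $S'$ be disjoint from $S$ and contain all but at most $k/2$ of the other blocks. Then $|S'|\ge K/10$. A *link* is a unit $i$ with periods $t,s\in\mathcal T_1$, where $\tau_t\in B\in S$ and $\tau_s\in B'\in S'$, such that

$$\varepsilon_{it}<\eta,\qquad \varepsilon_{is}>\ell-\eta,\qquad |z_{it}-\nu_B|\le C_1,\qquad |z_{is}|\le C_1 .$$

Since $f\ge c$ on $[0,\ell]$, the number of units that meet the first two conditions is binomial with mean at least

$$cN(Tkh\eta)(T\eta)\ge ck\log^3n .$$

Condition on the errors and choose one pair of periods for each such unit. Apply Lemma 1(a) to the cells in $S$, and then to the partner cells of the surviving units. The two sets of periods are disjoint, so their covariates are independent. The probability of no link is thus at most $3\exp(-ck\log^3n)$.

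There are at most $\exp(Ck\log n)$ choices of $S$, $S'$ and the labels. So, with probability tending to one, links exist for all choices. The same holds with the two edges interchanged.

*Chaining the links.* By (A.1), $d$ and $m$ vary by at most $Ch\sqrt D$ within a block. Label each block so that $\nu_B^\top d(\tau_B)\ge3C_1|d(\tau_B)|$, and put $\sigma=2\eta+Ch\sqrt D$. By (A.11), a link gives

$$m(\tau_B)+2C_1|d(\tau_B)|\le m(\tau_{B'})+C_1|d(\tau_{B'})|+\sigma-(\ell-\tilde\ell). \tag{A.12}$$

Let $M_+$ be the maximum of $m+2C_1|d|$ over the block centres, attained at $B_0$. Let $S_j$ consist of $B_0$ and the blocks at whose centres $m+C_1|d|\ge M_+-j\sigma$. By (A.12), no link leads from $S_j$ to the complement of $S_{j+1}$. Hence $|S_{j+1}|>1.5|S_j|$ whenever $|S_j|\le0.6K$, and $|S_J|>0.6K$ for $J=\lceil C\log n\rceil$.

Let $M_-$ be the minimum of $m-2C_1|d|$ over the centres. The interchanged argument shows that more than $0.6K-1$ centres have $m-C_1|d|\le M_-+J\sigma$. Some centre satisfies both inequalities. With $D_0=\max_B|d(\tau_B)|$, it follows that

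$$4C_1D_0\le M_+-M_-\le2C_1D_0+2J\sigma .$$

Thus $M_+-M_-\le4J\sigma$. This bounds both $D_0$ and the oscillation of $m$ over the centres, so $D\le C(\eta+h\sqrt D)\log n$. Solving for $D$ proves the first claim. Any one link in (A.12) then gives the second. ∎

The last two lemmas are used for the lower bounds.

**Lemma 6.** *Let $f$ have one or two edges, and let $u_j=\varphi_j\zeta+\varepsilon_j$ for $j\le k$, with $\varphi_j\in(0,1]$. Let $\zeta$ be independent of the errors, with a compactly supported $C^1$ density $\pi$. Put*
$$\zeta_+=\min_ju_j/\varphi_j,\qquad \zeta_-=\max_j(u_j-\ell)/\varphi_j,$$
*attained at $j_+$ and $j_-$. Then $u$ has a locally Lipschitz density $p$, and almost surely*
$$|\partial_j\log p(u)|\le L+\frac{\lambda}{\varphi_j}\big(1\{j=j_+\}+1\{j=j_-\}\big),\qquad \lambda=Lk+E\Big(\Big|\frac{\pi'}{\pi}(\zeta)\Big|\ \Big|\ u\Big)+\frac1{\zeta_+-\zeta_-}.$$
*With one edge, the terms involving $j_-$ and $\zeta_-$ are absent.*

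**Proof.** Extend $f$ from its support to a positive $C^1$ function $\bar f$ on $\mathbb R$. Then

$$p(u)=\int_{\zeta_-}^{\max(\zeta_-,\zeta_+)}\pi(s)\prod_j\bar f(u_j-\varphi_js)\,ds ,$$

which is locally Lipschitz. Let $\pi_u$ be the posterior density of $\zeta$ on $[\zeta_-,\zeta_+]$. Differentiation gives

$$\partial_j\log p=E\{(\log f)'(\varepsilon_j)\mid u\}+\varphi_j^{-1}\big[1\{j=j_+\}\pi_u(\zeta_+)-1\{j=j_-\}\pi_u(\zeta_-)\big].$$

Finally, $\sup\pi_u\le(\zeta_+-\zeta_-)^{-1}+\int|\pi_u'|\le\lambda$. ∎

Now put a prior on $(\mu,\alpha)$ under which the array $u_{it}=\mu_t+\alpha_i+\varepsilon_{it}$ has a locally Lipschitz density $p$. Write $s_{it}=\partial\log p/\partial u_{it}$, and let $P_\theta$ be the resulting law of the data. Suppose that $\theta^0$ and $\theta^1$ differ only in coordinate $k$, by $b\chi_t$ in period $t$, where $b>0$, $|\chi_t|\le1$, and $\chi_t=0$ outside a set $J$ of periods.

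Given the covariates, the responses have density $\prod_t\det(I-\rho_tW)\,p(u)$ with $u_{it}=y_{it}-z_{it}^\top\theta_t$. It is absolutely continuous along the segment from $\theta^0$ to $\theta^1$. Its logarithmic derivative there is $-bF$ plus a nonrandom term, where

$$F=\sum_i\sum_{t\in J}\chi_ts_{it}z_{it,k}.$$

In each application below, $E|F|$ is bounded along the segment. The logarithmic derivative then has mean zero, because the total mass is constant. Integrating along the segment gives

$$\mathrm{TV}(P_{\theta^0},P_{\theta^1})\le\frac b2\sup E|F-EF| , \tag{A.13}$$

where the supremum is over the segment.

**Lemma 7.** *Let Assumptions 1–4 hold, with any $N,T\ge2$. With normal errors, take $\mu=0$ and $\alpha=0$. Otherwise draw $\zeta_i$ independently from $\pi(s)\propto(1-s^2)_+^4$, and put $\mu\equiv\bar\zeta$ and $\alpha_i=\zeta_i-\bar\zeta$, where $\bar\zeta$ is their mean. Then*

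$$
\mathrm{TV}(P_{\theta^0},P_{\theta^1})\le Cb\times
\begin{cases}
\sqrt{N|J|}&\text{normal errors},\\
\min\{N|J|,\sqrt{NT|J|}\}&\text{one edge},\\
\sqrt{NT|J|\log N}&\text{two edges}.
\end{cases}
$$

**Proof.** With normal errors, $s_{it}=-\varepsilon_{it}$. Then $F$ is a sum of $|J|$ independent terms of variance at most $CN$, and (A.13) applies.

With edges, the vectors $u_i=(\zeta_i+\varepsilon_{it})_{t\le T}$ are independent, and Lemma 6 applies to each with all $\varphi_j=1$. Denote its quantities by $\lambda_i$ and $t_i^\pm$.

Write $z_{it,k}=\sum_jA_{t,ij}V_{jt}$. For a slope, $A_t=I$ and $V_{jt}$ is the corresponding covariate. For $\rho$, $A_t=G_t$ and $V_{jt}=x_{jt}^\top\beta_t+u_{jt}$. Put $\bar A=I+\bar G$. Then $F=\sum_{i,j}F_{ij}$, where $F_{ij}=\sum_{t\in J}\chi_tA_{t,ij}s_{it}V_{jt}$ depends only on units $i$ and $j$, and

$$|F_{ij}|\le\bar A_{ij}\Big\{L\sum_{t\in J}|V_{jt}|+\lambda_i\sum_\pm1\{t_i^\pm\in J\}\,|V_{j,t_i^\pm}|\Big\}. \tag{A.14}$$

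By exchangeability, each $t_i^\pm$ is uniform on the periods and independent of the order statistics of $u_i$. These order statistics determine $\lambda_i$ and $u_{i,t_i^\pm}$.

The Efron–Stein inequality bounds a variance by half the sum of the expected squared changes when one unit at a time is resampled. Since $\bar A$ has bounded row and column sums, it gives

$$EF_{ij}^2\le\bar A_{ij}^2\sigma^2\ \text{ for all }i,j\quad\Longrightarrow\quad\operatorname{Var}F\le CN\sigma^2 . \tag{A.15}$$

*One edge.* We have $E\lambda_i^4\le CT^4$, because $E(\pi'/\pi)^4<\infty$. Also $|u_{i,t_i^+}|\le1+\varepsilon_{i1}$. The covariates, and the $u_j$ with $j\ne i$, are independent of $u_i$. So (A.14) gives

$$E|F_{ij}|\le C\bar A_{ij}|J|,\qquad EF_{ij}^2\le C\bar A_{ij}^2T|J| .$$

Summing the first bound gives $E|F-EF|\le CN|J|$. The second and (A.15) give $E|F-EF|\le C\sqrt{NT|J|}$.

*Two edges.* Now $u$ is bounded, and $\lambda_i$ has the extra term $1/g_i$, where $g_i=\min_t\varepsilon_{it}+\ell-\max_t\varepsilon_{it}$. A union bound over pairs of periods gives $P(g_i\le s)\le(LTs)^2$. Summing over dyadic ranges,

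$$E\,g_i^{-2}1\{g_i>1/n\}\le CT^2\log N,\qquad E\,g_i^{-1}1\{g_i\le1/n\}\le CT/N .$$

Also $P(g_i\le1/n)\le C/N^2$. Therefore (A.14) gives

$$EF_{ij}^21\{g_i>1/n\}\le C\bar A_{ij}^2T|J|\log N,\qquad E|F_{ij}|1\{g_i\le1/n\}\le C\bar A_{ij}\sqrt{T|J|}/N .$$

Apply (A.15) to the terms $F_{ij}1\{g_i>1/n\}$, and sum the absolute means of the others. ∎

**Proof of Theorems 3.1(i) and 3.2(i).** Start from $\rho=0$ and $\beta=(1,\dots,1)^\top$. All priors and perturbations below stay in $\Theta$.

*Curves.* Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$. For $\nu\in\{0,1\}^K$, add

$$b\sum_B\nu_B\,\chi\{(\tau-\tau_B)/h\},\qquad b=c_1h^2,$$

to $\gamma$. Neighbouring vertices $\nu$ differ on at most $2Th$ periods. Lemma 7 bounds their total variation distance by $Cc_1h^2\sqrt{n_*h}$, except with one edge and $n_*=n^{5/3}$, where it gives $Cc_1nh^3$. In either case the distance is at most $Cc_1$, which is below $1/4$ for small $c_1$.

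Assouad's lemma (Tsybakov 2009, Theorem 2.12) states that the maximal expected Hamming loss is at least $K/2$ times one minus this distance, hence at least $3K/8$. The loss is at most $K$, so at some vertex it exceeds $K/8$ with probability at least $1/4$. The $L^1$ distance between two of the curves is $bh\int\chi$ times their Hamming distance. Passing from $\bar\gamma$ to the nearest vertex proves Theorem 3.2(i).

*Constant slopes.* Shift one coordinate of $\beta_c$ by $b=c_1n_*^{-1/2}$. It suffices to show that the total variation distance is at most $1/4$. Any estimator then errs by at least $b/2$ with probability at least $3/8$ under one of the two laws. Lemma 7 with $|J|=T$ gives the required bound, except with one edge and $n_*=n^{5/3}$.

In that case $nh\asymp h^{-2}$, and we use a different prior. Take $\alpha=0$ and $\mu=c_2h^2\sum_B\zeta_B\varphi_B$, with $\zeta_B$ i.i.d. from $\pi$. Here $\varphi_B$ takes values in $[0,1]$, equals one on $B$, vanishes outside $B$ and its adjacent blocks, and has $j$th derivative at most $Ch^{-j}$ for $j=1,2$. For small $c_2$, we have $\mu\in\mathcal H$.

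Condition on all $\zeta_{B'}$ with $B'\ne B$. Lemma 6 applies to the at most $Cnh$ cells where $\varphi_B>0$, with $\zeta=c_2h^2\zeta_B$. The conditional density is thus locally Lipschitz in the coordinates of $B$, locally uniformly in the other variables. As the blocks cover all cells, $p$ is locally Lipschitz.

For a cell in $B$, the score $s_{it}$ is the expectation of the conditional score given $u$. Jensen's inequality and Lemma 6 give

$$\sum_i\sum_{\tau_t\in B}Es_{it}^2\le C\{(nh)^2+h^{-4}\}\le Ch^{-4}.$$

The covariates are centred, independent, and independent of $u$. Hence $EF^2\le C\sum_{i,t}Es_{it}^2\le Ch^{-5}\le Cn_*$, and (A.13) completes the proof. ∎

**Proof of Theorems 3.1(ii) and 3.2(ii).** The folds are independent, so we may condition on earlier folds and treat the pilot as deterministic.

*One edge.* On the event of Lemma 2, the set used in Step 2 contains $\theta$. Projection onto it at most doubles the error, and $\|\check\theta-\theta\|_1\le2C_0\delta$. Lemma 4 therefore applies in Steps 2 and 3. Since $\delta\le h$, Step 2 gives $\|\check\theta-\theta\|_1=O_P(h^{5/3}\log n)$. In Step 3 we then have

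$$e^{5/3}\log n=O_P(h^{25/9}\log^3n)=o_P(h^{5/2}).$$

As $h^{5/2}\asymp n_*^{-1/2}$ and $h^2\asymp n_*^{-2/5}$, Lemma 4 gives both claims.

*Two edges.* Put $q_i=\ell-\max_{s\in\mathcal T_1}\varepsilon_{is}$ and $Z=\sum_i(q_i+v)^{-1}$. The $q_i$ are independent. Their density is at most $CT$, and at least $cT$ on $[0,1/T]$. By (A.10) and $Th\ge1$, we have $\log\{1/(Tv)\}\asymp\log N$. Hence

$$EZ\asymp NT\log N,\qquad \operatorname{Var}Z\le CNT/v=o\{(EZ)^2\}.$$

So $TZ\asymp n_*$ with probability tending to one.

Because the errors are bounded, $P(|z_{it}|>\log n)\le C\exp(-c\log^2n)$. Condition on a realization of the first fold for which $TZ\asymp n_*$, the bounds of Lemma 5 hold, and all $|z_{is}|\le\log n$. For $t\in\mathcal T_2$, put $r_{it}^*=\varepsilon_{it}+q_i$. By (3), whenever $|z_{it}|\le\log n$,

$$|r_{it}-r_{it}^*|\le CD\log n+(\ell-\tilde\ell)\le v/4 .$$

For such cells,

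$$\psi(r_{it})^2\le\frac{Cv^4}{(r_{it}^*+v)^2},\qquad \psi'(r_{it})\ge\frac{v^2}{2r_{it}^{*2}}1\{r_{it}^*\ge2v\}. \tag{A.16}$$

We always have $|\psi|\le v$ and $\psi'\le\psi^2/v^2$. Integrating over $\varepsilon_{it}$, and using (A.4) with $|d_t|\le v$, gives

$$\sum_iE\psi(r_{it})^2\le Cv^4Z,\qquad E\omega_t\le Cv^2Z,\qquad E|\xi_t|^2\le Cv^4Z .$$

The lower bounds in (A.16) are conditionally independent and lie in $[0,1]$. The one for unit $i$ has mean at least

$$cv^2\int_{2v}^{b_0}(s+q_i)^{-2}ds\ge\frac{cv^2}{q_i+v}.$$

Their sum over a third of a block therefore has mean at least $cn_*hv^2\asymp\log^{10}n$. By Chernoff's bound and (A.7), with probability tending to one, $\lambda_{\min}(\Gamma_B)\ge cn_*hv^2$ for every block. Then also $\sum_t\omega_t\ge cn_*v^2$.

By (A.6), the expected $L^1$ error on this event is at most $C\{(n_*h)^{-1/2}+h^2+v^2\}\le Ch^2$. Similarly,

$$|\hat\beta_c-\beta_c|\le\frac{|\sum_t\xi_t|}{cn_*v^2}+Cv^2=O_P(n_*^{-1/2}),$$

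because $E|\sum_t\xi_t|^2\le Cn_*v^4$ and $v^2=h^4\log^{10}n=o(h^{5/2})$. ∎

**Proof of Theorem 3.3.** Repeat the proof of Lemma 2 with $\delta=n^{-2/3}$ and $a=0$. The vectors $k$ are no longer needed. For each net point with $N\Lambda(0)\ge R$, apply Lemma 1(b) with $b_{it}=\min\{(\chi_t)_+,b_0\}$. A union bound over the net shows that, with probability tending to one, no feasible point is within $\delta$ of such a net point. Thus $N\Lambda(0)<R$ at the solution, and $\operatorname{avg}|d_t|\le Cn^{-2/3}$ as before. Passing to the integral adds $CT^{-2}$. ∎
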